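\documentclass[a4paper,11pt]{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{framed}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}[lemma]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}

\newcommand{\sP}{\mathsf{P}}
\newcommand{\sA}{\mathsf{A}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\hgap}{\widehat{\operatorname{gap}}}
\newcommand{\hp}{\widehat{p}}
\newcommand{\hz}{\widehat{z}}
\newcommand{\bz}{\bar{z}}
\newcommand{\hU}{\widehat{U}}
\newcommand{\hth}{\widehat{\theta}}
\newcommand{\hpi}{\widehat{\pi}}
\newcommand{\hrho}{\widehat{\rho}}
\newcommand{\brho}{\bar{\rho}}
\newcommand{\menu}{\pi_{\mathrm{menu}}}
\newcommand{\vo}{\bm{\omega}}
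\newcommand{\va}{\mathbf{a}}
\newcommand{\tom}{\widetilde{\omega}}
\newcommand{\ta}{\tilde{a}}
\newcommand{\tO}{\widetilde{\mathcal{O}}}

\title{Stochastic Principal-Agent Problems:\\
Learning to Commit When the Agent's Rewards Are Hidden}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how a principal can learn a history-dependent commitment against a far-sighted agent in a finite stochastic environment. She knows neither the transition probabilities nor the agent's rewards, never observes those rewards, and cannot make the agent obey. We make three assumptions. She sees the trajectory after each episode. The agent can send a message of polynomial length before an episode. Over a batch of $n$ episodes with the same commitment, he loses at most $B\sqrt n$ relative to his best response, for a known $B$.

We give an algorithm with regret $\tO((B\lambda T)^{2/3})$ over $T$ episodes and polynomial dependence on the size of the model. The benchmark is the best payoff that a fully informed principal can guarantee up to $\lambda$ times the agent's own loss. For almost every reward function of the agent, this yields regret $\tO(T^{4/5})$ against the exact Stackelberg value, with a constant that depends on the instance and on $B$. The guarantees hold even if both players keep private information throughout an episode. If the history is revealed to both after every step, the algorithm also runs in polynomial time. It needs no payments and no prior knowledge of how to induce any action. We also show that with short messages, exponentially many episodes can be necessary.
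\end{abstract}

\section{Introduction}

A principal who deals with an agent over time can influence him through promises and threats. To design them she has to know what he wants and how the environment reacts to what they do. An employer, a regulator or a platform usually knows neither, and has to find out from the behavior of the very agent she is trying to influence.

\citet{gan2023} introduced a general model of such relationships, the \emph{stochastic principal-agent problem}. It has a hidden state, private observations on both sides, communication, and two far-sighted players. Sequential persuasion, dynamic mechanism design and stochastic games with commitment are special cases. Assuming that the history is revealed after every step, they computed near-optimal commitments in polynomial time and learned unknown transitions with regret $\tO(T^{2/3})$. Their learner is given the agent's reward function. It also requires him to report truthfully and to take every recommended action, including those that are recommended only for exploration.

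In this paper we remove both requirements. Three obstacles stand in the way. First, the best commitment may induce behavior that the agent shows only under a tiny set of commitments. Already in one-shot games, finding this set from best responses can take exponentially many rounds \citep{peng2019}. Second, a far-sighted agent has at least exponentially many strategies, so their payoffs cannot be learned one by one. Third, the principal cannot explore on her own. The agent's incentives depend on transitions that follow actions he may refuse to take.

\subsection{Our Results}

We assume that the principal sees the states, observations and actions of an episode once it is over. We add one message to the protocol: before an episode, the agent may be asked for a report of polynomial length. The principal changes her commitment only between batches of episodes. The agent is \emph{$(B,\eta)$-rational}: in a batch of length $n$ he loses at most $B\sqrt n+\eta n$ relative to his best response, where $B$ and $\eta$ are known. This covers approximate best responders, agents who are themselves learning the transitions, and agents who discount future episodes and manipulate the learner optimally.

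Our benchmark $V_\lambda$ is the largest payoff that a fully informed principal can guarantee up to $\lambda$ times the agent's loss. As $\lambda$ grows, it increases to what she can guarantee against all exact best responses. For almost every reward function of the agent, it is within $O(1/\lambda)$ of the Stackelberg value $V^*$.

Our main result (Theorem~\ref{thm:learn}) is an algorithm whose regret against $V_\lambda$ is, with high probability, at most
\[
\poly(M,\log T)\cdot\big((B\lambda T)^{2/3}+\lambda\eta T\big),
\]
where $M$ is the product of the horizon and the numbers of states, actions and observations. The bound holds for every instance, even if nothing is revealed during an episode. When $\eta=0$ and $B$ is polylogarithmic in $T$, it gives regret $\tO(T^{4/5})$ against $V^*$ for almost every reward function. The hidden constant depends on the instance, and it is polynomial on average over randomly perturbed rewards (Corollary~\ref{cor:star}).

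Under the hindsight observability condition of \citet{gan2023}, the algorithm runs in polynomial time (Theorem~\ref{thm:time}). Finally, the added message cannot be dropped. If the agent can send only $k$ bits per episode, then games with $m$ actions can require $2^{\Omega(m)-k}$ episodes, even when his total loss is at most $1$ (Theorem~\ref{thm:lower}).

The central tool is a \emph{budget menu}. The principal guesses the agent's model and offers him any commitment whose value to him, under the guess, is at most a fixed budget. He then has a reason to look for commitments that she undervalues. We show that one batch with this menu does one of three things. It produces many new transition samples, or it refutes the guess, or it certifies a bound on the agent's true incentives under \emph{every} history-dependent commitment.

Our rates should not be read as improvements on the $T^{2/3}$ bound of \citet{gan2023}, which holds against $V^*$ for an obedient agent with known rewards. The contribution is polynomial learnability without obedience or known rewards. We do not claim that our exponents are optimal.

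\subsection{Related Work}

Learning to commit from best responses goes back to \citet{letchford2009}. In one-shot games, exponentially many queries are needed in general \citep{peng2019,bacchiocchi2024}. The closest work to ours is that of \citet{han2024}, who proposed menus as a learning tool in one-shot principal-agent problems and used them to solve a hard instance of \citet{peng2019}. Their agent optimizes exactly. Their general results assume either a known finite set of types, or an oracle that supplies a commitment inducing each action. The idea of learning from menu choices is theirs. In a stochastic environment such an oracle would have to cover exponentially many strategies, and our budget menu dispenses with it.

Other work on repeated one-shot problems considers discounting agents \citep{haghtalab2022,wu2025} or learning agents \citep{brown2023,lin2024}. We borrow batching from \citet{haghtalab2022}. \citet{zhang2025} show in bimatrix games that it is not enough to know that the agent has sublinear regret at an unspecified rate. Our benchmark follows the idea of bounding the leader's loss by a multiple of the follower's \citep{pita2012}; see also \citet{gan2023robust}. Its generic agreement with $V^*$ parallels a result of \citet{vonstengel2010}.

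In sequential problems, learning algorithms have been given for myopic agents \citep{wu2022,zhong2023}, for agents who follow recommendations \citep{bernasconi2022,gan2023}, for a prescribed quantal response model \citep{chen2023}, and for principals who can pay the agent \citep{wu2024}. We know of no earlier polynomial bound for general history-dependent commitments against a strategic far-sighted agent whose rewards are unobserved.

We use several standard tools. Cutting planes on an unknown utility vector appear in online inverse optimization \citep{gollapudi2021}. Confidence bonuses and doubling of visit counts come from reinforcement learning \citep{jaksch2010}. The budget menu plays the part of an equivalence query \citep{angluin1988}. Our planning subroutine adapts the three-dimensional value sets that \citet{gan2023} use for approximately incentive compatible policies.

\section{Preliminaries}\label{sec:prelim}

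A principal ($\sP$) and an agent ($\sA$) play $T$ episodes of $H$ steps each. There are finite sets of states $S$, joint actions $A=A^\sP\times A^\sA$ and joint observations $\Omega=\Omega^\sP\times\Omega^\sA$. The set of \emph{positions} is
\[
X=\{\varnothing\}\cup(\{1,\dots,H\}\times S\times A).
\]
We write $d=|X|\ge2$ and $M=H|S||A||\Omega|$.

An episode starts at position $\varnothing$. If step $h$ starts at position $x$, a pair $(s,\vo)$ is drawn from $p(\cdot\mid x)$. Each player sees only their own component of $\vo$. The players communicate and then act simultaneously. Their joint action $\va$ leads to position $(h,s,\va)$, where they collect rewards. The reward vectors $r^\sP,r^\sA\in[0,1/H]^X$ vanish at $\varnothing$, so an episode's payoffs lie in $[0,1]$.

The principal knows $S,A,\Omega,H$ and $r^\sP$. She does not know $p$ or $r^\sA$, and she never sees the agent's rewards.

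\subsection{Observability}

Throughout, the principal sees the states, observations and actions of an episode after it ends. This is the feedback studied for POMDPs by \citet{lee2023}. Without some assumption of this kind, even a single player can need exponentially many episodes \citep{krishnamurthy2016}.

We reserve the term \emph{hindsight observability} for the stronger condition of \citet{gan2023}: both players see the complete record of each step as soon as that step ends. Section~\ref{sec:learn} applies with or without this condition. It is needed only for the running time.

\subsection{Mechanisms and Responses}

A \emph{mechanism} $\pi$ is the principal's commitment for one episode. It specifies finite exchanges of messages, before the episode and within each step, together with her randomized messages and actions as functions of everything she has seen. A \emph{response} $\rho$ is a randomized strategy of the agent against $\pi$. Both are defined on all histories, so they can be evaluated under any transition model. A publicly drawn lottery over finitely many mechanisms is a mechanism. So is a finite menu from which the agent chooses before the episode.

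Let $z^{p'}(\pi,\rho)\in[0,1]^X$ list the probabilities of visiting each position under transitions $p'$. For $w\in\R^X$, let
\[
U^{p'}_w(\pi)=\max_\rho\ w\cdot z^{p'}(\pi,\rho).
\]
In the true model we write $z=z^p$, $V^\sP=r^\sP\cdot z$, $V^\sA=r^\sA\cdot z$ and $U=U^p_{r^\sA}$. The agent's loss from a response is
\[
\gap(\pi,\rho)=U(\pi)-V^\sA(\pi,\rho).
\]

\subsection{Benchmarks}

For $\lambda\ge0$, define
\[
V^*=\sup_{\pi,\rho:\ \gap(\pi,\rho)=0}V^\sP(\pi,\rho),
\qquad
V_\lambda=\sup_\pi\min_\rho\big(V^\sP(\pi,\rho)+\lambda\gap(\pi,\rho)\big).
\]
By the revelation principle \citep{forges1986,myerson1986}, $V^*$ is attained by a direct policy, which only asks for observations and recommends actions. Under hindsight observability it is therefore the optimum studied by \citet{gan2023}. It presumes that the agent breaks ties in the principal's favor, whereas $V_\lambda$ does not.

We say that $r^\sA$ is \emph{$\sigma$-smoothed} if its entries outside $\varnothing$ are independent and uniform on arbitrary subintervals of $[0,1/H]$ of length $\sigma/H$.

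\begin{lemma}\label{lem:bench}
Fix $p$ and $r^\sP$.
\begin{enumerate}
\item[(a)] For $\eta\ge0$, we have $\sup_\pi\min_{\rho:\,\gap(\pi,\rho)\le\eta}V^\sP(\pi,\rho)=\sup_{\lambda\ge0}(V_\lambda-\lambda\eta)$. In particular, $V_\lambda$ increases to the value $V_\infty\le V^*$ that can be guaranteed under adversarial tie-breaking.
\item[(b)] For Lebesgue-almost every $r^\sA$ there is a constant $C$ such that $V^*-V_\lambda\le C/\lambda$ for all $\lambda\ge1$.
\item[(c)] If $r^\sA$ is $\sigma$-smoothed and $\lambda>0$, then $\E[V^*-V_\lambda]\le d/(\sigma\lambda)$.
\end{enumerate}
\end{lemma}

All proofs are in Appendix~\ref{app:proofs}.

\subsection{Rational Agents}

The principal splits the episodes into \emph{batches} of an announced length $n$, and commits to one mechanism for each batch. Let $\pi_t$ and $\rho_t$ be the mechanism and response in episode $t$. The response may depend on the entire past. Fix a failure probability $q\in(0,1)$.

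\begin{definition}[Rational agent]
The agent is \emph{$(B,\eta)$-rational} if, with probability at least $1-q$, every complete batch satisfies $\sum_{t\in\text{batch}}\gap(\pi_t,\rho_t)\le B\sqrt n+\eta n$.
\end{definition}

The sum is the agent's regret as defined by \citet{gan2023}, restricted to a batch. Within this allowance he may lie, disobey or try to harm the principal. An agent who always plays an $\eta$-best response is $(0,\eta)$-rational. Here are two further examples.

\begin{lemma}\label{lem:agents}
\begin{enumerate}
\item[(a)] An agent who knows the model and the principal's algorithm, and maximizes $\E\sum_t\gamma^tV^\sA(\pi_t,\rho_t)$ for some $\gamma\in(0,1)$, is $((1-\gamma)^{-2},0)$-rational.
\item[(b)] An agent who knows $r^\sA$ but not $p$, and who sees past trajectories, has a strategy that is $(B,0)$-rational with $B=\poly(M,\log(T/q))$.
\end{enumerate}
\end{lemma}

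\section{Learning against a Strategic Agent}\label{sec:learn}

Fix $\lambda\ge1$, $B\ge1$ and $\eta\ge0$, and suppose the agent is $(B,\eta)$-rational. Set
\[
\delta=\max\Big\{2\eta,\Big(\frac{B^2}{\lambda T}\Big)^{1/3}\Big\},\qquad
L=\Big\lceil|S||\Omega|+\ln\frac{4dT}{q}\Big\rceil,\qquad
n=\Big\lceil\frac{256H^2d^2L+4B^2}{\delta^2}\Big\rceil,
\]
where $\delta$ is first rounded up to a power of two. If $\lambda\delta\ge1$, our regret bound is trivial. We therefore assume $\lambda\delta<1$, which implies $T^{-1/2}\le\delta<1$ and $\lambda\le\sqrt T$.

\subsection{Estimating the Model}

\paragraph{Transitions}
The algorithm runs in \emph{phases}, each made of whole batches. At the start of a phase, let $N(x)$ be the number of past visits to $x$. Let $\hp(\cdot\mid x)$ be the empirical transition distribution, or the uniform one if $N(x)=0$. Let $e(x)$ be $\min\{1,\sqrt{L/N(x)}\}$, rounded up to a power of two. These quantities stay fixed during the phase. Write
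\[
\hz=z^{\hp},\qquad \theta=r^\sA-e\in[-1,1]^X,\qquad \phi=r^\sP+e\in[0,2]^X.
\]
The principal knows $\phi$ but not $\theta$. Subtracting $e$ makes $\theta\cdot\hz$ a lower bound on the agent's payoff even for strategies that he has never used.

For a batch with mechanism $\pi$, let $\bz(x)$ be the fraction of its episodes that visit $x$. Let $\brho$ be the uniform mixture of the responses used in the batch.

\begin{lemma}\label{lem:event}
With probability at least $1-2q$, the following hold. In every phase and for all $(\pi,\rho)$,
\begin{equation}\label{eq:sim}
\theta\cdot\hz(\pi,\rho)\le V^\sA(\pi,\rho),\quad
\phi\cdot\hz(\pi,\rho)\ge V^\sP(\pi,\rho),\quad
\|z(\pi,\rho)-\hz(\pi,\rho)\|_1\le2H\,e\cdot z(\pi,\rho).
\end{equation}
In every complete batch, $\|\bz-z(\pi,\brho)\|_1\le\delta/(8H)$ and $\gap(\pi,\brho)\le\delta$.
\end{lemma}

The remaining lemmas of this section are stated on this event. Call a complete batch \emph{novel} if $e\cdot\bz>\delta/(8H)$, and \emph{familiar} otherwise. A novel batch ends the phase.

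\begin{lemma}\label{lem:batch}
There are at most $d(1+\log_2T)$ novel batches. Every familiar batch satisfies
\begin{equation}\label{eq:fam}
\|\bz-\hz(\pi,\brho)\|_1\le\delta,\qquad
U(\pi)\le\theta\cdot\bz+2\delta,\qquad
V^\sP(\pi,\brho)\ge\phi\cdot\bz-\delta.
\end{equation}
\end{lemma}

\paragraph{The Agent's Rewards}
Within a phase we maintain an ellipsoid $E$, with center $\hth$, that contains
\[
K=\{w\in[-1,1]^X:\|w-\theta\|_\infty\le\delta/(2H)\}.
\]
Initially $E$ is the ball of radius $\sqrt d$ about the origin. Let $\|g\|_E=\max_{w\in E}|(w-\hth)\cdot g|$. A vector $g\ne0$ is a \emph{cut} if
\[
(w-\hth)\cdot g\le\|g\|_E/(2d)\qquad\text{for all }w\in K.
\]
We use the shallow-cut ellipsoid method \citep[Section~3.3]{gls1988}. Given a cut, it replaces $E$ by an ellipsoid that still contains $K$ and whose volume is smaller by a factor $\exp(-\Omega(1/d))$. It works in polynomial time with numbers of polynomial length. Since $K$ has volume at least $(\delta/(2H))^d$, a phase admits only $O(d^2\log(dH/\delta))$ cuts.

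Some cuts need no interaction. Let $\mathbf 1_x$ be the unit vector of position $x$. If $|\hth(x)|>1$ or $\|\mathbf 1_x\|_E>4d$, then one of $\pm\mathbf 1_x$ is a cut, because $K\subseteq[-1,1]^X$. To \emph{tidy} $E$ is to apply such cuts until none is left.

For a tidy $E$, we fix rational \emph{probe directions} $u_1,\dots,u_{2d}$ with
\begin{equation}\label{eq:axes}
\max_ju_j\cdot g\ \le\ \|g\|_E\ \le\ 2d\max_ju_j\cdot g\qquad\text{for all }g.
\end{equation}
To obtain them, write $\|g\|_E^2=\sum_{i=1}^dD_i(\ell_i\cdot g)^2$ by symmetric Gaussian elimination. Then take the vectors $\pm\sqrt{D_i}\,\ell_i$, rounding each square root down by a factor of at most two. Applying \eqref{eq:axes} to $\pm\mathbf 1_x$ shows that $\|u_j\|_\infty\le4d$.

\subsection{Auditing a Guess}

We now test the guess $(\hp,\hth)$. Under it, the agent's value and loss are
\[
\hU(\pi)=U^{\hp}_{\hth}(\pi),\qquad \hgap(\pi,\rho)=\hU(\pi)-\hth\cdot\hz(\pi,\rho).
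\]
All our optimization over mechanisms goes through the following object.

\begin{definition}[Cover]
Let $p'$ be a transition model and $\alpha_1,\alpha_2,\beta\in\R^X$. The \emph{score} of a pair $(\pi,\rho)$ is
\[
\big(\alpha_1\cdot z^{p'}(\pi,\rho),\ \ \alpha_2\cdot z^{p'}(\pi,\rho),\ \ -U^{\hp}_\beta(\pi)\big).
\]
An \emph{$\epsilon$-cover for $(p';\alpha_1,\alpha_2;\beta)$} is a finite list of pairs with the following property. For every pair, some listed pair has a score that is lower by at most $\epsilon$ in each coordinate.
\end{definition}

Covers exist because the scores form a bounded subset of $\R^3$. We fix one for each input, and Section~\ref{sec:compute} shows how to compute them.

\paragraph{The Budget}
Since lotteries are allowed, the values $\hU(\pi)$ form an interval. Let $c$ be its midpoint. In a $\delta$-cover for $(\hp;\hth,0;\hth)$, take the largest value of $\hth\cdot\hz$ and the smallest value of $\hU$. Their average is within $\delta/2$ of $c$. Adding $3\delta/2$ gives a \emph{budget}
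\[
b\in[c+\delta,\ c+2\delta].
\]

\paragraph{The Menu}
The mechanism $\menu$ asks the agent, before the episode, to report a model $(p',r')$. It takes a $\delta/(6T)$-cover for $(p';r',0;\hth)$. Among the listed pairs with $\hU(\pi)\le b$, it selects one that maximizes $r'\cdot z^{p'}(\pi,\rho)$. It then announces and runs the selected $\pi$.

Reports are written with $O(\log(MT))$ bits per entry. The precision is chosen so that the rounded true model predicts $V^\sA$ within $1/(6T)$ for every pair.

\begin{lemma}\label{lem:menu}
The menu is well defined, and
\begin{equation}\label{eq:menu}
\hU(\menu)\le b,\qquad U(\menu)\ge U(\pi)-\delta\quad\text{whenever }\hU(\pi)\le b.
\end{equation}
An agent who reports the rounded true model and then best-responds has gap at most $1/T$.
\end{lemma}

Thus an informed agent need not search the menu. The algorithm, however, never trusts a report. It learns only from the trajectories that follow.

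\paragraph{The Test}
According to the guess, any pair that spends nearly the whole budget is a nearly optimal choice. We compare the agent's behavior with $2d$ extreme choices of this kind. For each $j$, take a $\delta$-cover for $(\hp;u_j,\hth;\hth)$. Among its pairs with
\begin{equation}\label{eq:probe}
\hU(\pi)\le b\qquad\text{and}\qquad\hth\cdot\hz(\pi,\rho)\ge b-4\delta,
\end{equation}
choose one that maximizes $u_j\cdot\hz(\pi,\rho)$, and let $y_j$ be its vector $\hz(\pi,\rho)$. Such a pair exists: apply the cover to a mechanism with $\hU=c$ and its best response under the guess.

The next lemma is the core of the paper.

\begin{lemma}\label{lem:audit}
Suppose that $E$ is tidy and a batch played with $\menu$ is familiar.
\begin{enumerate}
\item[(a)] If $u_j\cdot(y_j-\bz)>18d\delta$ for some $j$, then $y_j-\bz$ is a cut.
\item[(b)] Otherwise, every mechanism $\pi$ and every response $\rho$ satisfy
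\begin{equation}\label{eq:cert}
\gap(\pi,\rho)\le40d^2\big(\hgap(\pi,\rho)+3\delta\big).
\end{equation}
\end{enumerate}
\end{lemma}

Part (b) does not say that $\hth$ is close to $r^\sA$, or that $\hp$ is close to $p$. Neither need be identifiable. It says that every response that is costly for the real agent is also costly under the guess, up to a polynomial factor. This includes responses that lead to positions never visited. Planning with the guess therefore overlooks no robust way of motivating the agent.

\subsection{Learning Algorithm}

Let $\Lambda=40d^2\lambda$ and $\beta=\Lambda\hth-\phi$. We look for a pair with a large value of
\[
J(\pi,\rho)=\Lambda\,\hth\cdot\hz(\pi,\rho)-U^{\hp}_\beta(\pi).
\]
The last term is the value of a fictitious agent who also cares about harming the principal. Let $(\hpi,\hrho)$ maximize $J$ over a $\delta$-cover for $(\hp;\Lambda\hth,0;\beta)$, and let $y=\hz(\hpi,\hrho)$. The guess may still attribute to the agent incentives that he lacks. If this matters, playing $\hpi$ exposes it.

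\begin{lemma}\label{lem:commit}
Suppose that $E$ is tidy, \eqref{eq:cert} holds, and a batch played with $\hpi$ is familiar. If $\hth\cdot(y-\bz)>3\delta$, then $y-\bz$ is a cut. Otherwise, $V^\sP(\hpi,\brho)\ge V_\lambda-8\Lambda\delta$.
\end{lemma}

The complete algorithm follows. It stops after $T$ episodes.

\begin{framed}
\begin{enumerate}
\item Start a phase: recompute $\hp$ and $e$, and reset $E$.
\item Tidy $E$.
\item Play one batch with $\menu$. If it is novel, go to Step 1. Otherwise, if $u_j\cdot(y_j-\bz)>18d\delta$ for some $j$, apply the cut $y_j-\bz$ and go to Step 2.
\item Play one batch with $\hpi$. If it is novel, go to Step 1. Otherwise, if $\hth\cdot(y-\bz)>3\delta$, apply the cut $y-\bz$ and go to Step 2. If neither happens, repeat Step 4.
\end{enumerate}
\end{framed}

If a phase exceeds the bound on the number of cuts, the algorithm uses a fixed mechanism from then on. This happens only outside the event of Lemma~\ref{lem:event}.

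\begin{theorem}\label{thm:learn}
Suppose that the principal sees each trajectory after its episode, and that the agent can send $\poly(M)\log T$ bits before an episode. Given $\lambda\ge1$, $B\ge1$ and $\eta\ge0$, the algorithm guarantees the following against every $(B,\eta)$-rational agent. With probability at least $1-2q$,
\[
\sum_{t=1}^T\big(V_\lambda-V^\sP(\pi_t,\rho_t)\big)\ \le\ \poly\big(M,\log(T/q)\big)\cdot\big((B\lambda T)^{2/3}+\lambda\eta T\big).
\]
\end{theorem}

\begin{corollary}\label{cor:star}
In Theorem~\ref{thm:learn}, suppose $\eta=0$ and $B\le\poly(M,\log T)$. Take $\lambda=T^{1/5}$ and $q=1/T$.
\begin{enumerate}
\item[(a)] On every instance, the principal's expected average payoff is at least $V_\infty-o(1)$ as $T\to\infty$.
\item[(b)] For all $p$ and $r^\sP$ and almost every $r^\sA$, her expected regret against $V^*$ is $\tO(T^{4/5})$, with an instance-dependent constant.
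\item[(c)] If $r^\sA$ is $\sigma$-smoothed, her expected regret against $V^*$ is at most $\poly(M,\log T)\,T^{4/5}/\sigma$.
\end{enumerate}
\end{corollary}

\section{Computing the Mechanisms}\label{sec:compute}

Theorem~\ref{thm:learn} says nothing about running time. Its setting includes POMDPs, for which planning is PSPACE-hard \citep{papadimitriou1987}. Under hindsight observability, however, covers can be built by dynamic programming. We follow the value set method of \citet{gan2023}. The difference is that our coordinates refer to two transition models, the reported one and the estimated one.

Let $R=H\max\{1,\|\alpha_1\|_\infty,\|\alpha_2\|_\infty,\|\beta\|_\infty\}$. Let $G$ be the set of points of $[-R-\epsilon,R]^3$ whose coordinates are multiples of $\epsilon/H$. For each position $x$ we construct a set $W(x)\subseteq G$ of scores that can be guaranteed in the rest of the episode. After step $H$ we put $W(x)=\{0\}$.

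Now suppose that step $h$ starts at $x$. Consider a one-step policy $\bar\pi(\va\mid\omega^\sP,\tom)$, where $\tom\in\Omega^\sA$ is the agent's report and $a^\sA$ is the recommendation. Let $\ta$ denote the action he actually takes. For each record of the step, consider an onward score
\begin{equation}\label{eq:lp0}
v'(s,\vo,\tom,\va,\ta)\in\operatorname{conv}W(h,s,a^\sP,\ta).
\end{equation}
We put $v\in G$ in $W(x)$ if some $\bar\pi$ and $v'$ satisfy \eqref{eq:lp0} together with
\begin{align}
v_i&\le\sum_{s,\vo,\va}p'(s,\vo\mid x)\,\bar\pi(\va\mid\vo)\big(\alpha_i(h,s,\va)+v'_i(s,\vo,\omega^\sA,\va,a^\sA)\big)\qquad(i=1,2),\label{eq:lp1}\\
-v_3&\ge\sum_{\omega^\sA}\max_{\tom}\sum_{a^\sA}\max_{\ta}\sum_{s,\omega^\sP,a^\sP}\hp(s,\vo\mid x)\,\bar\pi(\va\mid\omega^\sP,\tom)\big(\beta(h,s,a^\sP,\ta)-v'_3(s,\vo,\tom,\va,\ta)\big).\label{eq:lp2}
\end{align}
Each test can be written as a linear program, and the points of $W(\varnothing)$ give the cover.

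\begin{lemma}\label{lem:cover}
Under hindsight observability, an $\epsilon$-cover can be computed in time polynomial in $M$, $R$, $1/\epsilon$ and the length of the input. Its mechanisms have polynomially many memory states, all public. Their visit probabilities and the agent's best responses can be computed in polynomial time under any given rational model.
\end{lemma}

\begin{theorem}\label{thm:time}
Under hindsight observability, the algorithm of Theorem~\ref{thm:learn} can be implemented in time polynomial in $M$, $T$ and the encoding length of $r^\sP$ and the parameters.
\end{theorem}

\section{The Need for Long Messages}\label{sec:lower}

A principal who knows the model gains nothing from messages beyond reports of observations. A principal who is learning does. The next result uses a hidden best-response region, in the spirit of \citet{peng2019}. It applies to arbitrary randomized and interactive mechanisms. We say that the agent \emph{sends at most $k$ bits} if he has at most $2^k$ possible message sequences in each episode.

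\begin{theorem}\label{thm:lower}
Let $m\ge8$ and $T\le2^{-k-2}\exp(m/128)$. Consider any learning algorithm in which the agent sends at most $k$ bits. There is an instance with one step, one state, trivial observations and at most $m+1$ actions per player, and there is an agent whose total gap is always at most $1$, such that:
\begin{enumerate}
\item[(a)] $V_\lambda=V^*=1$ for all $\lambda\ge m/3$;
\item[(b)] with probability at least $1/2$, the principal earns $0$ in all $T$ episodes.
\end{enumerate}
\end{theorem}

On these instances and agents, Theorem~\ref{thm:learn} gives average payoff close to $1$ after $\poly(m)$ episodes. Any algorithm that does so needs messages of $\Omega(m)$ bits.

\section{Conclusion}

Given trajectory feedback, one report before play and a known bound on the agent's regret, a principal can learn near-optimal robust commitments in polynomially many episodes. She need not observe the agent's rewards or control his actions. Under hindsight observability, she can also do so in polynomial time.

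Several questions remain. We have not determined the optimal exponents of $T$. Our principal eventually sees the agent's observations, and it would be interesting to know what can be learned if they stay private forever. With several agents, a budget menu would require them to agree on a choice, and our argument does not extend directly.

\appendix

\section{Omitted Proofs}\label{app:proofs}

\subsection{Proofs for Section~\ref{sec:prelim}}

\begin{proof}[Proof of Lemma~\ref{lem:bench}]
(a) Fix $\pi$. Minimizing $V^\sP$ subject to $\gap\le\eta$ is a feasible linear program over mixtures of finitely many pure responses. By duality, its value is $\sup_{\lambda\ge0}\min_\rho(V^\sP+\lambda\gap-\lambda\eta)$. Now take the supremum over $\pi$. The values $V_\lambda$ are nondecreasing because gaps are nonnegative. They are at most $V^*$ because the minimum includes a best response.

For the other parts, write $V^*(w)$ and $V_\lambda(w)$ for the benchmarks when the agent's reward vector is $w\in\R^X$. We claim that, for $\lambda>0$,
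\begin{equation}\label{eq:sandwich}
V^*(w-r^\sP/\lambda)\le V_\lambda(w)\le V^*(w).
\end{equation}
The second inequality follows as above. For the first, let $\rho^\circ$ be a best response to $\pi$ under $w-r^\sP/\lambda$. For every $\rho$,
\[
(\lambda w-r^\sP)\cdot z(\pi,\rho)\le(\lambda w-r^\sP)\cdot z(\pi,\rho^\circ)\le\lambda U^p_w(\pi)-V^\sP(\pi,\rho^\circ).
\]
Rearranging gives $V^\sP(\pi,\rho)+\lambda(U^p_w(\pi)-w\cdot z(\pi,\rho))\ge V^\sP(\pi,\rho^\circ)$, which proves the claim.

The function $V^*(\cdot)$ takes values in $[0,1]$. It is upper semicontinuous, hence measurable, since it maximizes over the compact set of direct policies subject to constraints that are closed jointly in the policy and $w$.

(b) The case $r^\sP=0$ is trivial. Otherwise, \eqref{eq:sandwich} shows that $V^*$ is monotone on every line parallel to $r^\sP$. It is therefore differentiable along each such line at almost every point. By Fubini's theorem, $V^*(w)-V^*(w-r^\sP/\lambda)=O(1/\lambda)$ for almost every $w$. Apply \eqref{eq:sandwich}.

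(c) Shifting $r^\sA$ by $r^\sP/\lambda$ changes the law of each entry by at most $1/(\sigma\lambda)$ in total variation. Hence $\E[V^*(r^\sA)-V^*(r^\sA-r^\sP/\lambda)]\le d/(\sigma\lambda)$. Apply \eqref{eq:sandwich} again.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:agents}]
(a) Suppose that $j$ episodes of the batch remain after episode $t$. The agent could switch to best-responding from $t$ onward. This gains $\gamma^t\gap(\pi_t,\rho_t)$ at once. It loses nothing in the rest of the batch, whose mechanism is fixed, and at most $\gamma^{t+j+1}/(1-\gamma)$ afterwards. Optimality thus gives $\gap(\pi_t,\rho_t)\le\gamma^{j+1}/(1-\gamma)$ almost surely. Sum over $j$.

(b) Before each episode $t$, the agent computes $\hp_t$ and $e_t$ as in Section~\ref{sec:learn}. He plays a response maximizing $(r^\sA+e_t)\cdot z^{\hp_t}(\pi_t,\rho)$. The proof of Lemma~\ref{lem:event} below shows that \eqref{eq:tv} holds for all $t$ with probability at least $1-q/2$. In that case,
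\[
U(\pi_t)\le(r^\sA+e_t)\cdot z^{\hp_t}(\pi_t,\rho_t)\le V^\sA(\pi_t,\rho_t)+(H+2)\,e_t\cdot z(\pi_t,\rho_t).
\]
Over a batch, the sum of $e_t(x)$ over all visited positions is at most $d(1+\sum_{j=1}^n2\sqrt{L/j})\le5d\sqrt{Ln}$. By the Azuma--Hoeffding inequality, $\sum_te_t\cdot z(\pi_t,\rho_t)$ exceeds this realized sum by at most $(H+1)\sqrt{Ln}$ in every batch, with probability at least $1-q/2$. So $B=O(Hd\sqrt L)$ suffices.
\end{proof}

\subsection{Proofs for Section~\ref{sec:learn}}

\begin{proof}[Proof of Lemma~\ref{lem:event}]
The successive transitions out of a position $x$ can be drawn in advance, independently from $p(\cdot\mid x)$. Apply Hoeffding's inequality to every subset of $S\times\Omega$. The empirical law of the first $N$ draws is then within $\sqrt{L/N}$ of $p(\cdot\mid x)$ in total variation, except with probability $2^{|S||\Omega|}\exp(-2L)\le q/(4dT)$. Take a union bound over $x$ and $N\le T$. With probability at least $1-q/2$, every estimate $\hp(\cdot\mid x)$ is within $e(x)$ of the truth.

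Fix $(\pi,\rho)$. Run it under $p$ and under $\hp$ with the same randomness for the players, coupling the transitions optimally while the runs agree. The probability that they first differ on leaving $x$ is at most $e(x)\min\{z(x),\hz(x)\}$. So the total variation distance $D$ between the two trajectory laws satisfies
\begin{equation}\label{eq:tv}
D\le\min\{e\cdot z(\pi,\rho),\ e\cdot\hz(\pi,\rho)\}.
\end{equation}
Each player's expected payoff differs by at most $D$ between the two models, and $\|z-\hz\|_1\le2HD$. This proves \eqref{eq:sim}.

Given the entire past, episode $t$ visits $x$ with probability $z(\pi_t,\rho_t)(x)$. By the Azuma--Hoeffding inequality, a coordinate of $\bz-z(\pi,\brho)$ exceeds $\delta/(8Hd)$ in absolute value with probability at most $2\exp(-n\delta^2/(32H^2d^2))\le q/(2dT)$. A union bound over coordinates and batches costs $q/2$.

Finally, with probability at least $1-q$, every complete batch has $\gap(\pi,\brho)\le B/\sqrt n+\eta\le\delta$.
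\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:batch}]
In a novel batch, some $x$ has $e(x)\bz(x)>\delta/(8Hd)$. Since $e(x)^2N(x)\le4L$, the number of visits to $x$ in the batch is
\[
n\bz(x)\ge n\bz(x)^2>\frac{n\delta^2}{64H^2d^2e(x)^2}\ge N(x).
\]
So the next phase starts with a count for $x$ of at least $2N(x)+1$. This can happen at most $1+\log_2T$ times for each $x$.

In a familiar batch, $e\cdot z(\pi,\brho)\le e\cdot\bz+\delta/(8H)\le\delta/(4H)$. By \eqref{eq:sim}, $\|z(\pi,\brho)-\hz(\pi,\brho)\|_1\le\delta/2$. The first inequality of \eqref{eq:fam} follows. For the other two,
\begin{align*}
U(\pi)&\le V^\sA(\pi,\brho)+\delta\le r^\sA\cdot\bz+\tfrac98\delta=\theta\cdot\bz+e\cdot\bz+\tfrac98\delta\le\theta\cdot\bz+2\delta,\\
V^\sP(\pi,\brho)&\ge r^\sP\cdot\bz-\tfrac18\delta=\phi\cdot\bz-e\cdot\bz-\tfrac18\delta\ge\phi\cdot\bz-\delta.\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:menu}]
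The coupling behind \eqref{eq:tv} shows that the stated precision of reports can be achieved. Let $\pi^\circ$ have $\hU(\pi^\circ)=c\le b-\delta$. Applying any of the menu's covers to $\pi^\circ$ gives a listed pair with $\hU\le b$, so the menu is well defined. The value of a menu is the largest value of its items. Hence $\hU(\menu)\le b$.

Put $\zeta=1/(6T)$, and let $\hU(\pi)\le b$. Consider the lottery that runs $\pi^\circ$ with probability $\zeta$ and $\pi$ otherwise. It has $\hU\le b-\zeta\delta$, and its true best response earns at least $U(\pi)-\zeta$.

Under the rounded true report, this pair has reported value at least $U(\pi)-2\zeta$. The $\zeta\delta$-cover therefore contains a pair with $\hU\le b$ and reported value at least $U(\pi)-3\zeta$. The selected pair has at least this reported value, so its true value is at least $U(\pi)-4\zeta\ge U(\pi)-1/T$.

This proves \eqref{eq:menu}, as $1/T\le\delta$. Letting $\pi$ range over the items of the menu proves the last claim.
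\end{proof}

The next two proofs use the following observation. If $g$ is the difference of two vectors of visit probabilities or frequencies, then $\|g\|_1\le2H$. Hence
\begin{equation}\label{eq:K}
w\cdot g\le\theta\cdot g+\delta\qquad\text{for all }w\in K.
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:audit}]
We first record two consequences of \eqref{eq:fam} and \eqref{eq:menu}. Since $\|\hth\|_\infty\le1$,
\begin{equation}\label{eq:a1}
\hth\cdot\bz\le\hth\cdot\hz(\menu,\brho)+\delta\le b+\delta.
\end{equation}
Moreover, every $\pi$ with $\hU(\pi)\le b$ satisfies
\begin{equation}\label{eq:a2}
U(\pi)\le U(\menu)+\delta\le\theta\cdot\bz+3\delta.
\end{equation}

(a) Let $g=y_j-\bz$, and let $\pi$ be the mechanism that defines $y_j$. By \eqref{eq:sim} and \eqref{eq:a2}, $\theta\cdot y_j\le U(\pi)\le\theta\cdot\bz+3\delta$. By \eqref{eq:probe} and \eqref{eq:a1}, $\hth\cdot g\ge-5\delta$. With \eqref{eq:K}, this gives $(w-\hth)\cdot g\le9\delta$ for all $w\in K$. On the other hand, \eqref{eq:axes} gives $\|g\|_E\ge u_j\cdot g>18d\delta$. So $g$ is a cut.

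(b) Define
\[
Z=\{\hz(\pi,\rho):\ \hU(\pi)\le b-\delta,\ \ \hth\cdot\hz(\pi,\rho)\ge b-3\delta\}.
\]
Let $v\in Z$. For each $j$, the $j$-th cover contains a pair that satisfies \eqref{eq:probe} and has $u_j\cdot\hz\ge u_j\cdot v-\delta$. Thus
\[
u_j\cdot(v-\bz)\le u_j\cdot(y_j-\bz)+\delta\le19d\delta.
\]
By \eqref{eq:axes}, $\|v-\bz\|_E\le38d^2\delta$. Since $\theta\in E$, we obtain from \eqref{eq:a1} that
\begin{equation}\label{eq:flat}
\theta\cdot(\bz-v)\le\hth\cdot(\bz-v)+38d^2\delta\le4\delta+38d^2\delta\qquad\text{for all }v\in Z.
\end{equation}

Now take an arbitrary pair $(\pi,\rho)$. We dilute it into a member of $Z$. Let
\[
\mu=\frac{\delta}{\hgap(\pi,\rho)+3\delta}\in(0,1/3].
\]
Choose a mechanism $\pi'$ with
\[
\hU(\pi')=c+\frac{\mu}{1-\mu}\big(c-\hU(\pi)\big).
\]
It exists because $\mu/(1-\mu)\le1/2$ and $c$ is the midpoint of the interval of values of $\hU$. Let $\rho'$ satisfy $\hgap(\pi',\rho')=0$.

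Let $\pi''$ be the public lottery that runs $\pi$ with probability $\mu$ and $\pi'$ otherwise. Let $\rho''$ use $\rho$ or $\rho'$ accordingly, and put $v=\hz(\pi'',\rho'')$. Then
\[
\hU(\pi'')=c\le b-\delta,\qquad
\hth\cdot v=c-\mu\,\hgap(\pi,\rho)\ge c-\delta\ge b-3\delta.
\]
So $v\in Z$. The true gap of a public lottery is the average of the gaps of its branches, and these are nonnegative. Using \eqref{eq:a2}, \eqref{eq:sim} and \eqref{eq:flat}, we get
\[
\mu\gap(\pi,\rho)\le U(\pi'')-V^\sA(\pi'',\rho'')\le\theta\cdot\bz+3\delta-\theta\cdot v\le(38d^2+7)\delta\le40d^2\delta.
\]
Dividing by $\mu$ gives \eqref{eq:cert}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:commit}]
By \eqref{eq:sim} and \eqref{eq:fam}, $\theta\cdot y\le U(\hpi)\le\theta\cdot\bz+2\delta$. By \eqref{eq:K}, $w\cdot(y-\bz)\le3\delta$ for all $w\in K$. If $\hth\cdot(y-\bz)>3\delta$, then $(w-\hth)\cdot(y-\bz)<0$ on $K$, so $y-\bz$ is a cut.

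Suppose instead that $\hth\cdot(y-\bz)\le3\delta$. For every $\pi$, \eqref{eq:sim} and \eqref{eq:cert} give
\[
\max_\rho J(\pi,\rho)=\min_\rho\big(\phi\cdot\hz(\pi,\rho)+\Lambda\,\hgap(\pi,\rho)\big)
\ge\min_\rho\big(V^\sP(\pi,\rho)+\lambda\gap(\pi,\rho)\big)-3\Lambda\delta.
\]
Restricting to the cover loses at most $2\delta$. Hence $J(\hpi,\hrho)\ge V_\lambda-(3\Lambda+2)\delta$.

In the other direction, \eqref{eq:fam} and $\|\beta\|_\infty\le\Lambda+2$ give
\begin{align*}
J(\hpi,\hrho)&\le\Lambda\hth\cdot y-\beta\cdot\hz(\hpi,\brho)\\
&\le\Lambda\hth\cdot(y-\bz)+\phi\cdot\bz+(\Lambda+2)\delta
\ \le\ V^\sP(\hpi,\brho)+(4\Lambda+3)\delta.
\end{align*}
Together, $V^\sP(\hpi,\brho)\ge V_\lambda-(7\Lambda+5)\delta\ge V_\lambda-8\Lambda\delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:learn}]
The choice of $\delta$ gives
\[
\lambda\delta T\le2(B\lambda T)^{2/3}+4\lambda\eta T
\qquad\text{and}\qquad B^2/\delta^2\le(B\lambda T)^{2/3}.
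\]
The regret is at most $T$, so the first inequality settles the case $\lambda\delta\ge1$.

Otherwise, work on the event of Lemma~\ref{lem:event}. By Lemmas~\ref{lem:audit} and~\ref{lem:commit}, every vector that the algorithm applies is a cut. So $K\subseteq E$ throughout, and each phase has $O(d^2\log(dT))$ cuts. By Lemma~\ref{lem:batch}, there are $O(d\log T)$ phases.

Call a batch \emph{good} if it is played in Step 4 and triggers neither a new phase nor a cut. Between two consecutive visits to Step 2, at most two batches are not good. Including a possible incomplete final batch, only $O(d^3\log^2(dT))$ batches are not good. Each has regret at most $n$.

Step 4 is reached only when \eqref{eq:cert} holds for the current guess. By Lemma~\ref{lem:commit}, a good batch has regret at most $8\Lambda\delta n$. The total regret is therefore at most
\[
O\big(d^3\log^2(dT)\big)\cdot\frac{H^2d^2L+B^2}{\delta^2}+320d^2\lambda\delta T.
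\]
The two inequalities at the start of the proof give the stated bound.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:star}]
The failure event contributes at most $2$ to the expected regret. So the expected regret against $V_\lambda$ is at most $\poly(M,\log T)\,T^{4/5}$. Part (a) follows because $V_\lambda\to V_\infty$. For (b) and (c), add $T(V^*-V_\lambda)$ and apply Lemma~\ref{lem:bench}, noting that $T/\lambda=T^{4/5}$.
\end{proof}

\subsection{Proofs for Section~\ref{sec:compute}}

\begin{proof}[Proof of Lemma~\ref{lem:cover}]
The score of a pair that starts at $x$ counts only the positions after $x$. The contribution of $\varnothing$ is a constant and can be ignored.

\emph{Linearization.} For each record $\iota=(s,\vo,\tom,\va,\ta)$ and each $v''\in W(h,s,a^\sP,\ta)$, introduce a variable $\nu(\iota,v'')\ge0$. Require $\sum_{v''}\nu(\iota,v'')=\bar\pi(\va\mid\omega^\sP,\tom)$. Replace each product $\bar\pi(\va\mid\omega^\sP,\tom)\,v'(\iota)$ by $\sum_{v''}\nu(\iota,v'')v''$. Replace each maximum in \eqref{eq:lp2} by a variable that bounds its arguments from above. This gives an equivalent linear program of polynomial size. Its coefficients involve only the input and grid points, so their length does not grow with the number of steps.

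\emph{Every point is achieved.} For $v\in W(x)$, fix a solution of its program. The mechanism for $(x,v)$ asks for a report and uses $\bar\pi$. Once the record $\iota$ is revealed, it draws $v''$ with probability proportional to $\nu(\iota,v'')$. It announces $v''$ and continues with the mechanism for $v''$ at the new position. Pair this mechanism with the truthful and obedient response.

By backward induction, the score of this pair is at least $v$. For the first two coordinates this is \eqref{eq:lp1}. For the third, the agent chooses a report for each observation and an action for each recommendation. Afterwards he can earn at most $-v''_3$. His value is thus at most the right-hand side of \eqref{eq:lp2}.

\emph{Every pair is covered.} We show by induction that if $j$ steps remain at $x$, then every pair starting at $x$ has a point of $W(x)$ that is at most $j\epsilon/H$ below its score in each coordinate. This is clear for $j=0$.

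Let $j\ge1$. By Kuhn's theorem we may take $\pi$ and $\rho$ to be behavioral, and this conversion does not depend on the transition model. By hindsight observability, each complete record of the current step, including its transcript of messages, is public. It therefore determines a continuation pair. The induction hypothesis assigns a grid point to each continuation pair.

Run the current step with $\pi$ given observation $\omega^\sP$ and $\rho$ given observation $\tom$. Any messages before the observations count as part of the transcript. Let $\bar\pi(\cdot\mid\omega^\sP,\tom)$ be the law of the resulting joint action. Let $v'(s,\vo,\tom,\va,\ta)$ be the average of the grid points assigned to the records $(s,\vo,\text{transcript},a^\sP,\ta)$. The average is over the transcript, conditional on $(\omega^\sP,\tom,\va)$. If this condition has probability zero, use any point of $W(h,s,a^\sP,\ta)$. Then \eqref{eq:lp0} holds.

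The right-hand side of \eqref{eq:lp1} is at least the $i$-th score of $(\pi,\rho)$ minus $(j-1)\epsilon/H$. Next, fix any choice of the maximizers in \eqref{eq:lp2}. The agent can carry out this choice against $\pi$. On seeing $\omega^\sA$, he converses as $\rho$ would on seeing $\tom$. He replaces the resulting action $a^\sA$ by $\ta$, and afterwards best-responds under $(\hp,\beta)$. So the right-hand side of \eqref{eq:lp2} is at most $U^{\hp}_\beta(\pi)+(j-1)\epsilon/H$.

Now subtract $(j-1)\epsilon/H$ from each coordinate of the score and round down to the grid. The result lies in $G$ and satisfies \eqref{eq:lp1} and \eqref{eq:lp2}. This completes the induction.

The pairs attached to $W(\varnothing)$ thus form an $\epsilon$-cover. Their public memory is $(x,v)\in X\times G$. Visit probabilities and best responses follow by forward and backward recursion over this set.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:time}]
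There are at most $T$ phases, each with polynomially many ellipsoid updates. Every cover has accuracy at least $\delta/(6T)\ge T^{-3/2}/6$. Its vectors $\alpha_1,\alpha_2,\beta$ have entries of absolute value at most $\max\{4d,\Lambda+2\}=O(d^2\sqrt T)$ and polynomial length. By Lemma~\ref{lem:cover}, each cover can be computed and searched in polynomial time.

A batch needs at most $2d+2$ covers, apart from the menu. The menu is never written out. The principal announces the program that defines it, and runs this program on the one report she receives in each episode.
\end{proof}

\subsection{Proof for Section~\ref{sec:lower}}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $A^\sP=\{1,\dots,m\}$ and $A^\sA=\{1,\dots,m,\star\}$. The principal earns $1$ if the agent plays $\star$, and $0$ otherwise. For a hidden vector $\xi\in\{-1,1\}^m$, set
\[
r^\sA(i,j)=\tfrac12+\tfrac12\mathbf 1[i=j]\quad(j\ne\star),\qquad
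r^\sA(i,\star)=\tfrac12+4\xi_i/m.
\]
Call $\xi$ \emph{good} if at least half of its entries are positive. In that case, let the principal randomize uniformly over those entries. Then $\star$ beats every other action by at least $3/m$, which proves (a).

Draw $\xi$ uniformly. Fix a distribution $\chi$ over the principal's actions. Action $\star$ is strictly best against $\chi$ exactly when $\xi\cdot\chi>m\|\chi\|_\infty/8$. We have $\|\chi\|_2^2\le\|\chi\|_\infty$ and $\|\chi\|_\infty\ge1/m$. By Hoeffding's inequality, this event has probability at most
\[
\exp\Big(-\frac{m^2\|\chi\|_\infty^2}{128\|\chi\|_2^2}\Big)\le\exp(-m/128).
\]

Let the \emph{blind agent} play a best response among those that never use $\star$, chosen without reference to $\xi$. Fix a mechanism, in behavioral form. Each transcript determines a distribution $\chi$ from which the principal draws her action with fresh randomness. Call a transcript \emph{exposed} if $\star$ is strictly best against its $\chi$.

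Once the principal's coins for the conversation are fixed, the agent can reach at most $2^k$ transcripts. In any response, replacing $\star$ by the best other action loses at most $1$, and only at exposed transcripts. The blind agent's gap is therefore at most the probability, over these coins, that some reachable transcript is exposed. Its expectation over $\xi$ is at most $2^k\exp(-m/128)$.

Against the blind agent, the whole interaction is independent of $\xi$. His expected total gap is thus at most $T2^k\exp(-m/128)\le1/4$. At least half of all vectors are good, so some good $\xi$ has expected total gap at most $1/2$. Fix this $\xi$. By Markov's inequality, the blind agent's total gap is at most $1$ with probability at least $1/2$.

The required agent imitates the blind agent until the next imitation would take his total gap above $1$. From then on he best-responds exactly. His total gap is always at most $1$, and with probability at least $1/2$ he never plays $\star$. This proves (b).
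\end{proof}

\end{document}
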